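# Deconvolution with many unknown error distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density is observed with additive errors in $L$ batches. Each batch has its own unknown error distribution, and contains $n$ noisy observations and $M$ measurements of pure noise. We consider Sobolev densities of order $\delta>1/2$ and a sufficiently wide class of ordinary smooth errors of order $\gamma>1/2$. For all $L,n,M$, we determine the minimax integrated risk up to constants, and the minimax pointwise risk up to a subpolynomial factor. For fixed $n$ and $M$, both rates are exact. The degree of ill-posedness then doubles if $M\ge2$, estimation is slower but still possible if $M=1<n$, and no estimator is uniformly consistent if $M=n=1$.

**Résumé.** *Déconvolution avec de nombreuses lois d'erreur inconnues.* On observe $L$ lots, chacun ayant sa propre loi d'erreur, $n$ données bruitées et $M$ mesures du bruit seul. Pour une régularité de Sobolev $\delta>1/2$ et une classe assez large d'erreurs d'ordre $\gamma>1/2$, on obtient le risque minimax intégré à constante près, et le risque minimax ponctuel à un facteur sous-polynomial près.

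## 1. Introduction

Suppose that measurements are made in $L$ batches (plates, runs, laboratories):

$$Y_{\ell,j}=X_{\ell,j}+\varepsilon_{\ell,j},\qquad \ell=1,\dots,L,\quad j=1,\dots,n. \tag{1}$$

Batch $\ell$ also provides $M$ *blanks*, that is, direct observations $\varepsilon_{\ell,-1},\dots,\varepsilon_{\ell,-M}$ of its noise. All the $X$'s and $\varepsilon$'s are independent. The $X$'s have a common density $f$, which is to be estimated. The errors of batch $\ell$ have an unknown law $\nu_\ell$. No symmetry, centring or relation between the $\nu_\ell$ is assumed. This is a problem of incidental parameters in the sense of Neyman and Scott [14], in which each parameter is a whole distribution.

The case $L=1$ has been much studied. Neumann [13] and Johannes [9] treat the integrated risk. Comte and Lacour [4] bound the pointwise risk in order to quantify the effect of preliminary noise measurements. Data-driven procedures are given in [5, 11] and, for linear functionals under multiplicative errors, in [10]. All these works require one error law shared by the whole experiment.

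When the laws differ but are known, Delaigle and Meister [6] obtain optimal rates. For unknown laws, they discuss consistency under symmetry or parametric restrictions; see also [15]. If $M\ge2$, one can identify $f$ by comparing $Y_{\ell,1}-\varepsilon_{\ell,-1}$ with $\varepsilon_{\ell,-2}-\varepsilon_{\ell,-1}$. Differencing of this kind is used for panel data [2], and related ratios of averaged spectra are used in astronomical imaging [16]. To our knowledge, the best attainable accuracy in Model (1) has not been determined.

This note determines it for ordinary smooth errors of order $\gamma>1/2$. Under the assumptions of Theorem 3.3, the minimax integrated risk for $M\ge2$ is of order

$$(Ln)^{-\frac{2\delta}{2\delta+2\gamma+1}}+(LM)^{-\min(1,\delta/\gamma)}+(LnM)^{-\frac{2\delta}{2\delta+4\gamma+1}}, \tag{2}$$

uniformly in $L,n,M$. The first two terms form Neumann's rate for the pooled sample sizes. The third is therefore the entire cost of letting the error law change between batches. For $M=1$ and $n\ge2$, formula (2) holds with $n\sqrt L$ in place of $Ln$ in the first term. We also give the pointwise rates, and a data-driven cutoff for the pointwise risk when $M\ge2$.

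**Notations.** We write $g^*(u)=\int e^{-iux}g(x)dx$, and likewise for measures. The $L^2$ norm is $\|\cdot\|$. On $\mathbb C^L$, $|\cdot|$ is the Euclidean norm and $\langle\cdot,\cdot\rangle$ is linear in its first argument. We set

$$\phi(u)=(\nu_1^*(u),\dots,\nu_L^*(u)),\qquad S(u)=|\phi(u)|^2/L .$$

Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $L,n,M$.

## 2. Estimation procedure

At frequency $u$, the observations estimate the vector $f^*(u)\phi(u)$ and the blanks estimate $\phi(u)$. Each coordinate may be far below its noise level. Summing the coordinates does not help, since their phases may cancel. We therefore use part of the data to find a plane in $\mathbb C^L$ that is correlated with $\phi(u)$, and we divide within that plane. This is the split-sample instrumental variable idea [1], in a situation with many weak instruments [3].

Let $n'=\lfloor n/2\rfloor$ and $M'=\lfloor M/2\rfloor$. The *pilot sample* consists of the first $M'$ blanks and the first $n'$ observations of each batch. Let $P_u$ be the orthogonal projection onto the span of the two vectors

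$$v(u)=\Big(\sum_{j\le M'}e^{-iu\varepsilon_{\ell,-j}}\Big)_{\ell\le L},\qquad w(u)=\Big(\sum_{j\le n'}e^{-iuY_{\ell,j}}\Big)_{\ell\le L},$$

where empty sums are zero. The remaining data give vectors $y(u)$ and $z(u)$ with coordinates

$$y_\ell(u)=\frac1{n-n'}\sum_{j>n'}e^{-iuY_{\ell,j}},\qquad z_\ell(u)=\frac1{M-M'}\sum_{j>M'}e^{-iu\varepsilon_{\ell,-j}}.$$

For a threshold $\lambda\ge M^{-1/2}$ and a cutoff $m>0$, define

$$\hat\psi(u)=\frac{\langle y(u),P_uz(u)\rangle}{|P_uz(u)|^2}\,\mathbf 1_{\{|P_uz(u)|\ge\lambda\}},\qquad \hat f_m(x)=\frac1{2\pi}\int_{-m}^me^{iux}\hat\psi(u)\,du. \tag{3}$$

The truncation is borrowed from [13]. For $L=1$ and $\lambda=M^{-1/2}$, this is essentially the estimator of [4], computed on half of the data.

## 3. Study of the pointwise and integrated mean squared errors

The bounds are expressed through

$$t(u)=\big(M'+n'|f^*(u)|^2\big)S(u),\qquad \Gamma(u)=\frac1{LS(u)}\Big(1+\frac1{t(u)}\Big),$$

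$$\Delta(m)=\int_{-m}^m\min(\Gamma(u),\lambda^{-2})\,du,\qquad \beta=|f^*|\min\big(1,\sqrt{\Gamma/M}+\lambda^2\Gamma\big),$$

with $\Gamma=\infty$ where $t=0$. The quantity $LS$ governs the problem with known errors [6]. In $1/\Gamma$ it is multiplied by $t/(1+t)$, where $t$ measures the signal-to-noise ratio of the pilot sample of one batch.

**Proposition 3.1.** *There is a universal constant $C$ such that the following holds for arbitrary laws $\nu_1,\dots,\nu_L$, all $m>0$ and all $\lambda\ge M^{-1/2}$. If $f\in L^2$, then*

$$\mathbb E\|\hat f_m-f\|^2\le C\Big\{\int_{|u|>m}|f^*|^2+\frac{\Delta(m)}n+\int_{-m}^m\beta^2\Big\}. \tag{4}$$

*If $f$ is continuous and $f^*\in L^1$, then for every $x$,*

$$\mathbb E(\hat f_m(x)-f(x))^2\le C\Big\{\Big(\int_{|u|>m}|f^*|\Big)^2+\|f\|_\infty\frac{\Delta(m)}n+\Big(\int_{-m}^m\beta\Big)^2\Big\}. \tag{5}$$

To obtain rates, let $\delta>1/2$ and $Q>0$, and consider

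$$\mathcal A_\delta(Q)=\Big\{f\text{ continuous density}:\ \int|f^*(u)|^2(1+u^2)^\delta du\le Q\Big\}.$$

The upper bounds need only a condition on the average quality of the batches. The lower bounds hold on the smaller class in which every batch satisfies the ordinary smooth assumption of [4]. For $\gamma,k_0,k_1>0$, the two conditions are:

**(A1)** $S(u)\ge k_0^2(1+u^2)^{-\gamma}$ for all $u$.

**(A2)** Each $\nu_\ell$ has a density, and $k_0\le(1+u^2)^{\gamma/2}|\nu_\ell^*(u)|\le k_1$ for all $\ell$ and $u$.

Put

$$m_1=(LM)^{\frac1{2\gamma}},\qquad m_2=(LnM)^{\frac1{2\delta+4\gamma+1}},\qquad m_3=(LM^2)^{\frac1{4\gamma}}\le m_1 .$$

For $n+M\ge3$, let $m_*=m_0\wedge m_c$, with $m_0$ and $m_c$ read from Table 1.

| Risk | Blanks | $m_0$ | $m_c$ | $\lambda^2$ |
|---|---|---|---|---|
| integrated | $M\ge2$ | $(Ln)^{\frac1{2\delta+2\gamma+1}}$ | $m_1\wedge m_2$ | $1/M$ |
| integrated | $M=1$ | $(n\sqrt L)^{\frac1{2\delta+2\gamma+1}}$ | $m_1\wedge m_2$ | $1\vee(\sqrt L\,m_*^{-2\gamma})$ |
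| pointwise | $M\ge2$ | $(Ln)^{\frac1{2\delta+2\gamma}}\wedge(LnM)^{\frac1{2\delta+4\gamma}}$ | $(m_1\wedge m_2)\vee m_3$ | $1/M$ |
| pointwise | $M=1$ | $(Ln^2)^{\frac1{4\delta+4\gamma+1}}$ | $m_1\wedge m_2$ | $1\vee(\sqrt L\,m_*^{-2\gamma-1/2})$ |

*Table 1: Cutoffs and thresholds.*

The integrated and pointwise rates, each with its own $m_*$, are

$$\Psi_{\rm int}=m_*^{-2\delta}+(LM)^{-1},\qquad \Psi_{\rm pt}=m_*^{-(2\delta-1)}+(LM)^{-1}.$$

**Corollary 3.2.** *Let $\gamma>0$ and $n+M\ge3$, and take $\lambda$ from Table 1. Uniformly over $f\in\mathcal A_\delta(Q)$ and (A1),*

$$\mathbb E\|\hat f_{m_*}-f\|^2\le C\Psi_{\rm int},\qquad \mathbb E(\hat f_{m_*}(x)-f(x))^2\le C\Psi_{\rm pt}.$$

*If $\delta\in\{\gamma+\frac12,2\gamma+\frac12\}$, the term $(LM)^{-1}$ in the pointwise bound is to be multiplied by $\log(2m_*)$.*

Let $R_{\rm int}$ and $R_{\rm pt}$ be the minimax mean squared errors over $f\in\mathcal A_\delta(Q)$ and (A2). The second does not depend on $x$, by translation invariance.

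**Theorem 3.3.** *Let $\gamma>1/2$. Let $k_0$ be small enough and $k_1$ large enough, depending only on $\gamma$. Then, for all $L,n,M\ge1$:*

1. *If $n+M\ge3$, then $R_{\rm int}\ge c\Psi_{\rm int}$.*
2. *If $n+M\ge3$, then $R_{\rm pt}\ge c\Psi_{\rm pt}$ when $m_0\le m_c$, and $R_{\rm pt}\ge c\Psi_{\rm pt}\exp(-C\sqrt{\log m_*})$ otherwise.*
3. *If $n=M=1$, then $R_{\rm int}\ge c$ and $R_{\rm pt}\ge c$.*

For the pointwise risk, $m_0\le m_c$ holds whenever $M\ge n\vee2$. It also holds for fixed $n,M$ and large $L$, which gives Table 2. The first row recalls the classical rates (see [6, 7]).

| Information on the errors | Integrated | Pointwise |
|---|---|---|
| known laws | $L^{-\frac{2\delta}{2\delta+2\gamma+1}}$ | $L^{-\frac{2\delta-1}{2\delta+2\gamma}}$ |
| $M\ge2$ | $L^{-\frac{2\delta}{2\delta+4\gamma+1}}$ | $L^{-\frac{2\delta-1}{2\delta+4\gamma}}$ |
| $M=1$, $n\ge2$ | $L^{-\frac{\delta}{2\delta+2\gamma+1}}$ | $L^{-\frac{2\delta-1}{4\delta+4\gamma+1}}$ |
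| $M=n=1$ | $1$ | $1$ |

*Table 2: Minimax rates for fixed $n,M$ and $L\to\infty$, under the assumptions of Theorem 3.3.*

Under the same assumptions, (2) says how many preliminary measurements are needed. For $M\ge2$, the integrated rate for known errors is attained if and only if

$$M\gtrsim(Ln)^{\frac{2\gamma}{2\delta+2\gamma+1}}\quad\text{and}\quad LM\gtrsim(Ln)^{\frac{2\delta}{2\delta+2\gamma+1}}.$$

The second requirement can be shared between batches, but the first must be met in each of them. If $n+M$ is prescribed and $L$ is large enough, the last term of (2) dominates, so an optimal design spends a fixed proportion of each batch on blanks. At the other extreme, when $n$ is large enough, one blank in each of $L$ unrelated batches gives the same integrated rate as $L$ blanks from a common law.

For $L=1$, $\Psi_{\rm pt}$ is the ordinary smooth rate of [4], so its exponents are optimal when $\gamma>1/2$. We do not determine the subpolynomial factor when $m_c<m_0$, and we prove no lower bound for $\gamma\le1/2$.

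The doubling of $\gamma$ is not caused only by unusual error laws. It already occurs for Laplace errors ($\gamma=2$) with unknown batch offsets.

**Proposition 3.4.** *Let $n=1$, fix $M\ge2$, and let $\nu_\ell$ have density $\frac12e^{-|\cdot-\omega_\ell|}$ with unknown $\omega_\ell\in\mathbb R$. The minimax pointwise risk over $\mathcal A_\delta(Q)$ is of order $L^{-(2\delta-1)/(2\delta+8)}$, with constants that may depend on $M$.*

Finally, the cutoff can be selected automatically for the pointwise risk.

**Proposition 3.5.** *Let $M\ge2$ and $\lambda^2=1/M$, and let $\mathcal M$ be the set of powers of two in $[1,Ln]$. Suppose that $f$ is continuous, $f^*\in L^1$ and $\|f\|_\infty\le\kappa$. The estimator $\tilde f(x)$ of Section 4.3 uses only the data and $\kappa$. For arbitrary error laws, it satisfies*

$$\mathbb E(\tilde f(x)-f(x))^2\le C\min_{m\in\mathcal M}\Big\{\Big(\int_{|u|>m}|f^*|\Big)^2+\kappa\log(2Ln)\frac{\Delta(m)}n+\Big(\int_{-m}^m\beta\Big)^2\Big\}+\frac{\kappa^2}{Ln}.$$

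Thus, without knowing $\delta$ or $\gamma$, one attains the pointwise bound of Corollary 3.2 with $n/\log(2Ln)$ in place of $n$ in $m_0$, and with $m_c$ unchanged.

## 4. Proofs of Proposition 3.1, Corollary 3.2 and Proposition 3.5

### 4.1. Proof of Proposition 3.1

Fix $u$ and omit it from the notation. Write $\psi=f^*(u)$, $A=|P\phi|$, $\hat A=|Pz|$ and $\eta=|P(z-\phi)|$.

**The pilot plane.** We first show that

$$\mathbb E(A\vee\lambda)^{-2}\le C\min(\Gamma,\lambda^{-2}),\qquad \mathbb P(A<2\lambda)\le C(\Gamma/M+\lambda^4\Gamma^2). \tag{6}$$

We may assume $t>0$. Let $\xi=v/\sqrt{M'}$ if $M'\ge n'|\psi|^2$, and $\xi=w/\sqrt{n'}$ otherwise. Then $\mathbb E\xi=\zeta\phi$ for a scalar $\zeta$ with $t/2\le|\zeta|^2S\le t$. The coordinates of $\xi$ are independent, with variances at most $1$ and bounded fourth central moments. Hence

$$\mathbb E\langle\xi,\phi\rangle=\zeta LS,\qquad \operatorname{Var}\langle\xi,\phi\rangle\le LS,\qquad \mathbb E|\xi|^4\le CL^2(1+t)^2.$$

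Let $\Omega=\{|\langle\xi,\phi\rangle|\ge|\zeta|LS/2\}$. Since $MS\le2t+1$, Chebyshev's inequality gives

$$\mathbb P(\Omega^c)\le\frac8{Lt}\le\frac{16\,\Gamma}M.$$

The vector $\xi$ lies in the range of $P$, so $A|\xi|\ge|\langle\xi,\phi\rangle|$. On $\Omega$, this gives $A^{-2}\le8|\xi|^2/(tL^2S)$. Therefore $\mathbb E[A^{-4}\mathbf 1_\Omega]\le C\Gamma^2$. Both parts of (6) follow, using $\lambda^{-2}\le M$ for the first and Markov's inequality for the second.

**The truncated ratio.** Write $\hat\psi-\psi=V+B$, where

$$V=\frac{\langle y-\psi\phi,Pz\rangle}{\hat A^2}\mathbf 1_{\hat A\ge\lambda},\qquad B=\psi\Big(\frac{\langle P(\phi-z),Pz\rangle}{\hat A^2}\mathbf 1_{\hat A\ge\lambda}-\mathbf 1_{\hat A<\lambda}\Big).$$

For a fixed unit vector $e$, the variable $\langle z-\phi,e\rangle$ is a sum of independent, centred, bounded terms whose squared bounds add up to at most $8/M$. The projection $P$ has rank at most two and is independent of $z$. So, conditionally on the pilot sample, $\mathbb E\eta^4\le CM^{-2}$.

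The inequality $A\le\hat A+\eta$ implies

$$\frac{\mathbf 1_{\hat A\ge\lambda}}{\hat A}\le\frac{1+\eta/\lambda}{A\vee\lambda},\qquad \mathbf 1_{\hat A<\lambda}\le\mathbf 1_{A<2\lambda}+\frac{2\eta}{A\vee\lambda}.$$

Also $|B|\le|\psi|(\eta\hat A^{-1}\mathbf 1_{\hat A\ge\lambda}+\mathbf 1_{\hat A<\lambda})$. Conditioning on the pilot sample and then using (6), we obtain

$$\mathbb E[\hat A^{-2}\mathbf 1_{\hat A\ge\lambda}]\le C\min(\Gamma,\lambda^{-2}), \tag{7}$$

$$\mathbb E|B|^2\le C|\psi|^2\big\{M^{-1}\mathbb E(A\vee\lambda)^{-2}+\mathbb P(A<2\lambda)\big\}\le C\beta^2. \tag{8}$$

**Integration.** Let $\mathcal F$ be generated by the pilot sample and all the blanks. Then $B$ is $\mathcal F$-measurable, and $\mathbb E[|V|^2\mid\mathcal F]\le2n^{-1}\hat A^{-2}\mathbf 1_{\hat A\ge\lambda}$. Plancherel's identity, (7) and (8) give (4).

For (5), write

$$\hat f_m(x)=\sum_\ell\sum_{j>n'}\frac{K_\ell(x-Y_{\ell,j})}{n-n'},\qquad K_\ell^*(u)=\frac{\overline{(Pz)_\ell}}{\hat A^2}\,\mathbf 1_{\hat A\ge\lambda}\,\mathbf 1_{|u|\le m}. \tag{9}$$

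The summands are real, and independent given $\mathcal F$. The density of $Y_{\ell,j}$ is bounded by any $\kappa\ge\|f\|_\infty$. By Plancherel's identity, their conditional second moments therefore add up to at most

$$\sigma_m^2=\frac{\kappa}{2\pi(n-n')}\int_{-m}^m\hat A^{-2}\mathbf 1_{\hat A\ge\lambda}\,du. \tag{10}$$

By (7), $\mathbb E\sigma_m^2\le C\kappa\Delta(m)/n$. The conditional bias is at most $\int_{|u|>m}|f^*|+\int_{-m}^m|B|$ in absolute value. Minkowski's inequality and (8) now give (5). ∎

### 4.2. Proof of Corollary 3.2

Let $m=m_*$, so that $1\le m\le m_1$. On $\mathcal A_\delta(Q)$ we have $\|f\|_\infty\le C$. The first terms of (4) and (5) are $O(m^{-2\delta})$ and $O(m^{1-2\delta})$. By (A1) and the Cauchy–Schwarz inequality,

$$\int_{-m}^m\frac{|f^*|^2}{LMS}\lesssim\frac{1+m^{2\gamma-2\delta}}{LM},\qquad \Big(\int_{-m}^m\frac{|f^*|}{\sqrt{LMS}}\Big)^2\lesssim\frac{1+m^{2\gamma+1-2\delta}}{LM}. \tag{11}$$

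The second bound has an extra factor $\log(2m)$ when $\delta=\gamma+1/2$. Since $m\le m_1$, both bounds are of the required order.

**Case $M\ge2$.** Here $t\ge(M+n|f^*|^2)S/4$, including when $n=1$. Hence

$$\frac{\Delta(m)}n\lesssim\frac{m^{2\gamma+1}}{Ln}+\frac{m^{4\gamma+1}}{LnM},\qquad \beta^2\lesssim\frac{|f^*|^2}{LMS}+\min\Big(\frac1{LnMS^2},\frac{|f^*|^2}{LM^2S^2}\Big).$$

For the integrated risk, use the first entry of the minimum and $m\le m_0\wedge m_2$.

For the pointwise risk, $m\le m_0$ gives $\Delta(m)/n\lesssim m^{1-2\delta}$. If $m\le m_2$, the minimum contributes at most $Cm^{4\gamma+2}/(LnM)\le Cm^{1-2\delta}$ to (5). Otherwise $m\le m_3$, and it contributes at most

$$C\,\frac{1+m^{4\gamma+1-2\delta}}{LM^2}\le C\Psi_{\rm pt}.$$

When $\delta=2\gamma+1/2$, this last contribution is instead at most $C\log(2m)/(LM^2)$.

**Case $M=1$.** Now $n\ge2$, so $\Gamma\lesssim(LS)^{-1}+(Ln|f^*|^2S^2)^{-1}$. Using $\min(1,r^2)\le r$, we get

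$$\beta^2\lesssim\frac{|f^*|^2}{LS}+\frac{\lambda^2}{LnS^2}+|f^*|^2\min\Big(1,\frac{\lambda^4}{L^2S^2}\Big).$$

Either $\lambda=1$, or $\lambda^4\lesssim LS^2$ on $[-m,m]$. In both cases the last term is $O(|f^*|^2/(LS))$, which is covered by (11). Also $\Delta(m)\le2m/\lambda^2$. With the thresholds of Table 1, what remains in (4) is

$$\frac m{n\lambda^2}+\frac{\lambda^2m^{4\gamma+1}}{Ln}\lesssim\frac{m^{2\gamma+1}}{n\sqrt L}+\frac{m^{4\gamma+1}}{Ln}\lesssim m^{-2\delta},$$

and what remains in (5) is

$$\frac m{n\lambda^2}+\frac{\lambda^2m^{4\gamma+2}}{Ln}\lesssim\frac{m^{2\gamma+3/2}}{n\sqrt L}+\frac{m^{4\gamma+2}}{Ln}\lesssim m^{1-2\delta}.\qquad ∎$$

### 4.3. Proof of Proposition 3.5

Let $\Lambda=2\log(2Ln)$ and $r_m=4\sigma_m\sqrt\Lambda$, with $\sigma_m$ from (10). Let $T_m$ be the sum (9) with each summand clipped to $[-\sigma_m/\sqrt\Lambda,\sigma_m/\sqrt\Lambda]$. Following Goldenshluger and Lepski [8], set

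$$D(m)=\max_{m'\in\mathcal M,\ m'\ge m}\big(|T_{m'}-T_m|-2r_{m'}\big)_+,\qquad \hat m\in\arg\min_{m\in\mathcal M}\{D(m)+r_m\}.$$

Define $\tilde f(x)$ as $T_{\hat m}$ clipped to $[0,\kappa]$.

Clipping the summands moves the conditional mean by at most $\sigma_m\sqrt\Lambda$. By Bernstein's inequality, $T_m$ is within $3\sigma_m\sqrt\Lambda$ of its conditional mean with probability at least $1-2e^{-\Lambda}$. Hence, outside an event of probability at most $1/(Ln)$, we have for all $m\in\mathcal M$

$$|T_m-f(x)|\le b_m+r_m,\qquad b_m=\int_{|u|>m}|f^*|+\int_{\mathbb R}|B|.$$

Since $b_m$ is nonincreasing and $r_m$ is nondecreasing, it follows that $D(m)\le2b_m$. For every $m\in\mathcal M$, we then have

$$|T_{\hat m}-T_m|\le\max\{D(m)+2r_{\hat m},\ D(\hat m)+2r_m\}\le C(b_m+r_m).$$

On the exceptional event the error is at most $\kappa$. Take second moments and use (7), (8) and $\beta\le|f^*|$. ∎

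## 5. Proofs of Theorem 3.3 and Proposition 3.4

We take $x=0$ and use three standard facts [18, Chapter 2].

- Two product laws are close in total variation (TV) if the sum of the $\chi^2$ divergences of their factors is small.
- Suppose two priors give data laws at TV distance at most $1/2$. If they place the target, with probability at least $7/8$ each, in two sets at distance $\epsilon$, then the minimax squared risk is at least $c\epsilon^2$.
- (Assouad's lemma.) Suppose the targets form a hypercube with orthogonal edges $h_k$, and neighbouring vertices give data laws at TV distance at most $1/2$. Then the minimax integrated risk is at least $c\sum\|h_k\|^2$.

### 5.1. The hypotheses

**Reduction to the circle.** Let $f_0$ and $g_0$ be the Fejér densities with

$$f_0^*(u)=(1-|u|/h)_+,\qquad g_0^*(u)=(1-4|u|/3)_+ .$$

Choose $h\le1/4$ so small that $f_0\in\mathcal A_\delta(Q/2)$.

Let $F,G$ be continuous, nonnegative, $2\pi$-periodic functions with mean one and Fourier coefficients $F_k,G_k$. Then $f=f_0F$ and $g=g_0G$ are densities, with

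$$f^*=\sum_kF_kf_0^*(\cdot-k),\qquad g^*=\sum_kG_kg_0^*(\cdot-k).$$

Terms with different indices have zero product. Hence $f*g=(f_0*g_0)H$, where $H$ has coefficients $F_kG_k$. Both $g_0$ and $f_0*g_0$ are uniform modulo $2\pi$. All divergences may therefore be computed on the circle with normalised Lebesgue measure, where blanks have density $G$ and observations have density $H$.

**The error laws.** For $k\ge1$, let $e_k(x)=\sqrt2\cos kx$ if $k$ is even and $e_k(x)=\sqrt2\sin kx$ if $k$ is odd. For independent fair signs $s_k$ and real coefficients $|c_k|\le2m^{-\gamma}$,

$$\mathbb P\Big(\Big\|\sum_{m\le k<2m}s_kc_ke_k\Big\|_\infty>r\Big)\le Cm\exp(-cr^2m^{2\gamma-1}). \tag{12}$$

This is the Salem–Zygmund bound [17]. Indeed, Bernstein's derivative inequality reduces the supremum, up to a factor two, to $Cm$ grid points, where Hoeffding's inequality applies.

Let $m\ge2$ be a power of two. Let $\mathcal K$ be the set of the $d=m/2$ even integers in $[m,2m)$. Apply (12) on each dyadic block. As $\gamma>1/2$, we obtain a constant $c_0\le1/32$, depending only on $\gamma$, and fixed signs such that

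$$G^\circ=1+c_0\sum_{k\ge1,\ k\notin\mathcal K}\pm k^{-\gamma}e_k\quad\text{satisfies}\quad\|G^\circ-1\|_\infty\le1/8.$$

The series converges uniformly along dyadic blocks.

Put $\alpha=c_0m^{-\gamma}$ and $\rho=c_1m^{-\delta-1/2}$. For $\theta\in[1,2]^{\mathcal K}$, $\tau\in[-2,2]^{\mathcal K}$ and $s\in\{\pm1\}^{\mathcal K}$, set

$$G=G^\circ+\alpha\sum_{\mathcal K}s_k\theta_ke_k,\qquad F(x)=1+2\rho\sum_{\mathcal K}\frac{\tau_k}{\theta_k}\cos kx,\qquad\text{so that}\quad H=1+\rho\alpha\sum_{\mathcal K}s_k\tau_ke_k. \tag{13}$$

For $c_1$ small enough, $f\in\mathcal A_\delta(Q)$, and $F$ and $H$ take values in $[1/2,2]$. Note that $f$ does not depend on $s$.

Let $\Pi_\theta$ be the uniform law on the set of $s$ such that $\|\alpha\sum s_k\theta_ke_k\|_\infty\le1/8$. By (12), the excluded proportion is at most $q_m=Cm\exp(-cm^{2\gamma-1})$.

For these $s$, the function $g=g_0G$ is a density satisfying (A2), with constants depending only on $\gamma$. Indeed, $|G_k|\asymp(1+|k|)^{-\gamma}$, and the $G_k$ are alternately real and imaginary. So, for $u\in[k,k+1]$,

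$$|g^*(u)|^2=|G_k|^2g_0^*(u-k)^2+|G_{k+1}|^2g_0^*(u-k-1)^2,$$

and one of the two values of $g_0^*$ is at least $1/3$.

The parameters $\theta,\tau$ are common to all batches, while **each batch draws its own $s$ independently**. Write $\Pi$ for $\Pi_\theta$ with $\theta\equiv2$. This law is symmetric and may be used with any constant $\theta\in[1,2]$.

**Orders of magnitude.** Set $a=M\alpha^2$ and $b=n\rho^2\alpha^2\asymp nm^{-2\delta-2\gamma-1}$. Then

$$La\asymp(m_1/m)^{2\gamma},\qquad Lab\asymp(m_2/m)^{2\delta+4\gamma+1},\qquad La^2\asymp(m_3/m)^{4\gamma}. \tag{14}$$

Unless $m$ is said to be fixed, we take $m\ge C_1m_*$ with $C_1$ large. We call a quantity *small* if a sufficiently large $C_1$ makes it less than any prescribed constant, uniformly in $L,n,M$. Every row of Table 1 satisfies $L\le m_*^{4\delta+4\gamma+2}$. Consequently $Lmq_m$ and $q_m/\alpha^2$ are small.

**The term $(LM)^{-1}$.** Fix $m$ with $q_m\le1/2$, and use the same $s$ from the support of $\Pi$ in all batches. Take $\tau\equiv1$, and compare $\theta\equiv1$ with $\theta\equiv1+c(LM)^{-1/2}$. The observations have the same law under both hypotheses. Each blank contributes $O(c^2/(LM))$ to the $\chi^2$ divergence. For $c$ small enough, both minimax risks are therefore $\gtrsim(LM)^{-1}$.

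### 5.2. Varying one frequency, and the integrated risk

Fix $k\in\mathcal K$ and all parameters at the other frequencies. Replace $\Pi_\theta$ by the uniform law on

$$\Big\{s:\ \Big\|\alpha\sum_{j\ne k}s_j\theta_je_j\Big\|_\infty\le1/8\Big\}.$$

The function $G$ remains in $[1/2,2]$, and the law of the data changes by at most $2Lq_m$ in TV. The new law does not depend on $(\theta_k,\tau_k)$, and it makes $s_k$ a fair sign independent of the others. It suffices to bound distances conditionally on these other signs in all batches.

Abbreviate $(\theta_k,\tau_k)$ to $(\theta,\tau)$. Let $\bar G,\bar H\in[1/2,2]$ be the densities in (13) without their $k$-th term. The conditional density of one batch is

$$p_{\theta,\tau}=\frac12\sum_{s=\pm1}(\bar G+s\alpha\theta e_k)^{\otimes M}\otimes(\bar H+s\rho\alpha\tau e_k)^{\otimes n}=p_{0,0}\sum_{i+j\text{ even}}\theta^i\tau^jU_iU'_j. \tag{15}$$

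Here $U_i$ is the $i$-th elementary symmetric polynomial in the values of $\alpha e_k/\bar G$ at the blanks. Similarly, $U'_j$ is formed from $\rho\alpha e_k/\bar H$ at the observations. Under $p_{0,0}$ these values are independent and centred. So the products $U_iU_j'$ are orthogonal, and

$$\mathbb E(U_iU'_j)^2\le\frac{(2a)^i(2b)^j}{i!\,j!},\qquad U_i=0\ \text{ for } i>M. \tag{16}$$

For real $|\theta|,|\tau|\le2$, the arithmetic–geometric mean inequality, applied to the two signs in (15), gives

$$p_{\theta,\tau}\ge p_{0,0}\exp(-8a\theta^2-8b\tau^2). \tag{17}$$

**Proof of part 1.** Take $C_1m_*\le m<2C_1m_*$. By (14) and Table 1, at least one of the following four cases occurs. In each, we compare two values of $(\theta,\tau)$.

- *$Lb$ is small.* Compare $(1,1)$ with $(1,-1)$. Even if the signs $s_k$ are revealed, the total $\chi^2$ divergence is at most $e^{8Lb}-1$.
- *$La$ is small.* Compare $(1,1)$ with $(2,1)$. In the same way, the divergence is at most $e^{2La}-1$.
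- *$Lab$ is small.* We may assume $a,b\le1$, since otherwise a previous case applies. Compare $(1,1)$ with $(1,-1)$. Only terms of (15) with $i$ and $j$ both odd differ. By (16) and (17), the divergence for one batch is at most $C\sinh(2a)\sinh(2b)\le C'ab$.
- *$M=1$ and $Lb^2$ is small.* Compare $(1,2)$ with $(2,1)$. The terms $(i,j)=(0,0)$ and $(1,1)$ agree, and all others have $j\ge2$. The divergence for one batch is at most $Cb^2$.

In each case the TV distance is small, and the two values of $\tau/\theta$ differ by at least $1/2$. Use the chosen pair at every $k\in\mathcal K$. The functions $f_0(x)\cos kx$ are orthogonal and have equal norms. Assouad's lemma gives $R_{\rm int}\gtrsim d\rho^2\asymp m_*^{-2\delta}$. Together with the term $(LM)^{-1}$, this proves part 1. ∎

### 5.3. The pointwise risk when $m_0\le m_c$, and part 3

Take $C_1m_0\le m<2C_1m_0$, and draw the signs from $\Pi$. In both comparisons below, the two values of $f(0)$ differ by an amount of order $\rho d\asymp m^{1/2-\delta}$. It therefore suffices to show that $L\chi^2$ is small, where $\chi^2$ is the divergence for one batch.

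**Case $M\ge2$.** Let $\theta\equiv1$, and compare $\tau\equiv0$ with $\tau\equiv1$.

We first check that $Ldb(a\wedge1)$ and $L(db)^2$ are small. If $m_0=(Ln)^{1/(2\delta+2\gamma)}$, then $Ldb$ is small, which suffices. Otherwise $m_0=(LnM)^{1/(2\delta+4\gamma)}>m_2$, so $m_0\le m_c$ forces $m_0\le m_3$. Then $Ldab$ is small, and so is

$$\sqrt L\,db\asymp(m_0/m)^{2\delta+2\gamma}(m_0/m_3)^{2\gamma}.$$

Let $Z$ denote the blanks of one batch. Let $s,s'$ be conditionally independent draws from the posterior law of the signs given $Z$. Under $\tau\equiv0$, the observations are uniform and independent of $Z$. Since $db\le1$,

$$1+\chi^2=\mathbb E\big(1+\rho^2\alpha^2\langle s,s'\rangle\big)^n\le\mathbb Ee^{b\langle s,s'\rangle}\le1+b\sum_k\mathbb E\big(\mathbb E[s_k\mid Z]^2\big)+(db)^2.$$

By Jensen's inequality, each term of the sum increases if we also condition on the other signs. Given those signs, $s_k$ is either determined or fair. It is determined with probability at most $2q_m$. When it is fair, let $p_\pm$ be the two corresponding densities of $Z$. The term is then

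$$\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le2a.$$

As $q_m\le a$, we obtain $\chi^2\lesssim db(a\wedge1)+(db)^2$. Thus $L\chi^2$ is small.

**Case $M=1$.** Compare $(\theta,\tau)\equiv(1,2)$ with $(\theta,\tau)\equiv(2,1)$. The quantity $Ldb^2\asymp(m_0/m)^{4\delta+4\gamma+1}$ is small. Since $m_0\le m_1\le L$, so is $(db)^2$.

Put $h_s=\alpha\sum s_ke_k$. The density of one batch is

$$p(z,y)=\mathbb E_\Pi\Big[(G^\circ+\theta h_s)(z)\prod_{j=1}^n\big(1+\rho\tau h_s(y_j)\big)\Big].$$

Expand the product over $j$. By symmetry of $\Pi$, its terms of degree zero and one contribute

$$G^\circ(z)+\theta\tau\rho\sum_j\mathbb E_\Pi[h_s(z)h_s(y_j)], \tag{18}$$

which is the same under both hypotheses. Let $s,s'$ now be independent with law $\Pi$. This law is at most twice the uniform law. Hence the squared $L^2$ norm of the remaining terms is at most

$$C\,\mathbb E\sum_{j\ge2}\frac{|4b\langle s,s'\rangle|^j}{j!}\le Cb^2\,\mathbb E\langle s,s'\rangle^2\le Cdb^2.$$

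Next, $\log(1+r)\ge r-r^2$ for $|r|\le1/2$, while $\mathbb E_\Pi h_s=0$ and $\mathbb E_\Pi h_s^2\le4d\alpha^2$. Jensen's inequality gives $p\ge\frac12e^{-Cdb}$. Therefore $\chi^2\le Cdb^2$, and $L\chi^2$ is small.

**Proof of part 3.** If $n=M=1$, then (18) is the whole density. Fix $m$ with $q_m\le1/2$. The two hypotheses give identical data laws for every $L$. Their densities $f$ differ by a fixed amount, both at $0$ and in $L^2$. ∎

### 5.4. The pointwise risk when $m_c<m_0$

Here we use priors with matching moments, a method due to Lepski, Nemirovski and Spokoiny [12]. Let

$$D=8+\lceil\sqrt{\log m_c}\,\rceil,\qquad m_ce^{C_1D}\le m<2m_ce^{C_1D},\qquad \tau\equiv1.$$

Put $I=La\min(1,\ b+a\mathbf 1_{M\ge2})$ and $r=I^{-1/4}$. By (14), the definition of $m_c$ and $2\gamma>1$, we have $I\lesssim m_c/m$. Hence $r\ge ce^{C_1D/4}\ge4$ for large $C_1$.

**A bound for complex $\theta$.** In the setting of (15), we claim that

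$$\int|p_{\theta,1}|\le e^{C/L}\qquad\text{for all }\theta\in\mathbb C\text{ with }|\theta|\le r. \tag{19}$$

Suppose first that $I=La$. By the Cauchy–Schwarz inequality, $(\int|\bar G\pm\alpha\theta e_k|)^2\le1+2\alpha^2r^2$. So the left side of (19) is at most $e^{ar^2}\le e^{1/L}$.

Otherwise $b\le1$, and moreover $ar^2\le1$ if $M\ge2$. Since $\int p_{\theta,1}=1$, relations (15)–(17) give

$$\Big(\int|p_{\theta,1}|\Big)^2\le1+\int\frac{|p_{\theta,1}-p_{0,1}|^2}{p_{0,1}}\le1+C\big(abr^2+a^2r^4\mathbf 1_{M\ge2}\big)\le1+\frac CL .$$

This proves (19).

The conditional density of all $L$ batches is thus an $L^1$-valued polynomial in $\theta_k$, with norm at most $e^C$ on the disc of radius $r$. By Cauchy's inequalities, its coefficient of degree $i$ has norm at most $e^Cr^{-i}$.

**The priors.** Let $\mu_0$ and $\mu_1$ put mass $2^{1-D}\binom Dj$ at $1+j/D$, for even and odd $j\in\{0,\dots,D\}$ respectively. These probability measures on $[1,2]$ have equal moments of all orders below $D$. Moreover,

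$$\int\theta^{-1}d(\mu_0-\mu_1)=\frac{2^{1-D}D!\,D^{-D}}{\prod_{j=0}^D(1+j/D)}\ge(4e)^{-D}.$$

Draw the $\theta_k$ independently from $\mu_0$, or independently from $\mu_1$, and then draw the signs from $\Pi_\theta$. Pass from one prior to the other one frequency at a time, using the replacement of Section 5.2 at each step. The two data laws are at TV distance at most

$$Cd\sum_{i\ge D}(2/r)^i+4dLq_m\le Cm(2/r)^D+2Lmq_m .$$

This is small, because $m\le2\exp(D^2+C_1D^2/8)$ and $r^D\ge c^D\exp(C_1D^2/4)$.

Finally,

$$f(0)=f_0(0)\Big(1+2\rho\sum_{\mathcal K}\theta_k^{-1}\Big).$$

Under the two priors, the sum has variance at most $d$, and its means differ by at least $d(4e)^{-D}$. The quantity $(4e)^{2D}/d$ is small. By Chebyshev's inequality, the two priors therefore separate $f(0)$ by $c\rho d(4e)^{-D}$, with probability at least $7/8$ each. We conclude that

$$R_{\rm pt}\gtrsim m^{1-2\delta}(4e)^{-2D}\gtrsim m_c^{1-2\delta}\exp\big(-C\sqrt{\log m_c}\big).$$

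With Section 5.3 and the term $(LM)^{-1}$, this proves part 2. ∎

### 5.5. Proof of Proposition 3.4

The upper bound follows from Corollary 3.2. In the lower bound, constants may depend on $M$.

Let $g=\frac12e^{-|\cdot|}$, and draw the offsets independently with density $g$. Choose a smooth $\varphi$ supported in $[-1,1]$, with $\varphi''(0)=0$ and $\varphi^{(4)}(0)=1$. Set

$$m=L^{1/(2\delta+8)},\qquad J(y)=c_2m^{-\delta-7/2}\varphi(my),\qquad f_1=f_0+J''-J^{(4)}.$$

For $c_2$ small enough, $f_1\in\mathcal A_\delta(Q)$. Also $|f_1(0)-f_0(0)|=c_2m^{1/2-\delta}$ and $(f_1-f_0)*g=J''$.

For blanks $z_1,\dots,z_M$, put $z_0=0$ and $W(\omega)=\prod_{i=0}^Mg(z_i-\omega)$. Under $f_j$, one batch has density

$$p_j(z,y)=\int W(\omega)(f_j*g)(y-\omega)\,d\omega.$$

The function $\log W$ is piecewise linear and $(M+1)$-Lipschitz. Hence $p_0\ge cW(y)$ and, as measures,

$$|W''|\le CW\cdot\Big(d\omega+\sum_i\delta_{z_i}\Big),$$

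where $\delta_{z_i}$ is the Dirac mass at $z_i$. Integrating by parts twice gives

$$|p_1-p_0|\le CW(y)\Big(\int|J|+\sum_{i=0}^M|J(y-z_i)|\Big).$$

Now $W(y)$ is a probability density in $(y,z_1,\dots,z_M)$, under which each $y-z_i$ has density $g$. Therefore

$$\chi^2(p_1,p_0)\le C\|J\|^2\le Cc_2^2m^{-2\delta-8}=Cc_2^2/L .$$

For $c_2$ small enough, the two-point bound gives a risk of order at least $m^{1-2\delta}$. ∎
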